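# Without Strict Complementarity, the Worst-Case Local Rate of Constraint-Reduced Affine Scaling Is Sublinear

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint-reduced affine-scaling algorithm of Jung, O'Leary and Tits for convex quadratic programming converges quadratically under assumptions that include strict complementarity. We determine how much is lost without that assumption. Suppose that the objective is strictly convex, the active constraints at the solution are linearly independent, and the optimal multipliers lie below the algorithm's cap. We prove that the error after $k$ iterations is then $O(k^{-2})$, uniformly over starting points near the solution. The exponent is best possible: for $n=11,15,19,\dots$ we give one problem in $n$ variables on which a starting point, depending on $k$, leaves an error of order at least $k^{-2-2/(n-8)}$. We also give a problem with three variables and six constraints in which linear independence fails at the solution as well. From an open set of starting points, adaptive constraint reduction converges on it at the exact rate $k^{-2}$, while the unreduced algorithm converges linearly. All results assume exact arithmetic.

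**Keywords:** Convex Quadratic Programming, Constraint Reduction, Affine Scaling, Strict Complementarity, Lower Bounds

## 1. Introduction

We study the convex quadratic program (CQP)

$$\min_x\ f(x):=\tfrac12x^THx+c^Tx\quad\text{s.t.}\quad Ax\ge b,\tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ and $m\ge n$. Throughout, $H$ is symmetric positive definite and (1.1) is strictly feasible, so there is a unique solution $x^*$.

Jung, O'Leary and Tits [5] solve (1.1) by a primal-dual affine-scaling method whose normal matrix uses only a working set of nearly active constraints. The working set shrinks as the solution is approached. They prove q-quadratic convergence [5, Theorem 2.3] under strict complementarity. In linear programming that hypothesis follows from their other assumptions. In CQP it does not: it fails, for instance, when the unconstrained minimizer lies on the boundary of the feasible set.

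The iteration of [5] goes back to Tits and Zhou [12], with later developments in [1, 11]. The quadratic rate of its predictor-corrector successor, due to Laiu and Tits [6], also relies on strict complementarity. The closest lower bound known to us is that of Monteiro and Wright [9]. They showed that a broad class of interior-point methods cannot converge q-superlinearly when no strictly complementary solution exists.

That result leaves room for a linear rate, and related methods do remain fast on such problems. Short-step primal-dual affine scaling is polynomial [8], as is the constraint-reduced method of Park and O'Leary [10]. Mizuno [7] even recovers superlinear convergence by modifying the step.

In this paper we show that the algorithm of [5] has no uniform local linear rate, and we find the correct exponent. Under linear independence, $O(\epsilon^{-1/2})$ iterations suffice locally for accuracy $\epsilon$, and no smaller exponent works for all problems. We also show that, when the active constraints at the solution are dependent, adaptive constraint reduction can by itself turn linear convergence into sublinear convergence.

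Both lower bounds exploit the safeguard that keeps the multipliers positive. A negative multiplier estimate is replaced by a number of the order of the squared error. If the next estimate is positive and much larger, the next step is very short. We arrange for this to happen at every iteration.

Our first construction is a delayed form of the cycling of block active-set methods [2, 3]. Fitting an objective to a prescribed cycle is a known technique; see, e.g., [4]. The second construction is a form of zigzagging, in the tradition of Wolfe [13].

Section 2 states the algorithm and the results. Section 3 gives the examples, and Section 4 concludes. The proofs are in Appendix A.

## 2. The Algorithm without Strict Complementarity

### 2.1. Notation

The rows of $A$ are $a_i^T$, the slack vector is $s:=Ax-b$, and $z_-:=\min\{z,0\}$. Norms are Euclidean, except $\|z\|_H:=(z^THz)^{1/2}$. A superscript $+$ denotes the next iterate.

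We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on the problem and the algorithm's parameters. We write $X\asymp Y$ if also $Y\lesssim X$. Constants in $O(\cdot)$ follow the same convention.

### 2.2. The iteration

The following is an equivalent form of [5, Algorithm 1]. As in the analysis there, the stopping test is switched off and the floating-point safeguards are omitted. A run ends only if it reaches $x^*$ exactly.

**Algorithm 1.** The parameters are $\eta\in(0,1)$, $\beta\ge0$, $\underline\lambda>0$, $\lambda_{\max}>0$ and $q_U\in\{n,\dots,m\}$. Starting from $(x,\lambda)$ with $s>0$ and $\lambda>0$, repeat the following steps.

*Step 1.* With $\mu:=s^T\lambda/m$, let $q:=\min\{q_U,\max\{n,\lceil\mu^\beta m\rceil\}\}$. Choose a set $Q$ that contains the indices of $q$ smallest slacks.

*Step 2.* Solve
$$\Big(H+\sum_{i\in Q}\frac{\lambda_i}{s_i}a_ia_i^T\Big)\Delta x=-\nabla f(x).$$
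For $i=1,\dots,m$, set $r_i:=-a_i^T\Delta x/s_i$ and $\tilde\lambda_i:=r_i\lambda_i$.

*Step 3.* Let $\bar\alpha:=1/\max_ir_i$, or $\bar\alpha:=\infty$ if no $r_i$ is positive. Set
$$\alpha:=\min\{1,\max\{\eta\bar\alpha,\ \bar\alpha-\|\Delta x\|\}\},\qquad x^+:=x+\alpha\Delta x,$$
$$\phi^+:=\min\{\|\Delta x\|^2+\|\tilde\lambda_-\|^2,\ \underline\lambda\},\qquad\lambda_i^+:=\min\{\max\{\phi^+,\tilde\lambda_i\},\ \lambda_{\max}\}.$$

We call $\phi$ the *floor*. The *adaptive algorithm* has $\beta>0$ and $|Q|=q$, as in [5, Section 2.3.3]. The *unreduced algorithm* has $Q=\{1,\dots,m\}$.

Put $\tilde x:=x+\Delta x$ and $\tilde s:=A\tilde x-b$, so that $\tilde s_i=(1-r_i)s_i$. Step 2 says that

$$\nabla f(\tilde x)=\sum_{i\in Q}\tilde\lambda_ia_i,\qquad\frac{\tilde s_i}{s_i}+\frac{\tilde\lambda_i}{\lambda_i}=1\quad\text{for all }i.\tag{2.1}$$

The behavior one would expect without strict complementarity is the familiar halving of Newton's method at a singular root.

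**Lemma 2.1.** *Let $b=0$ and $c=0$. Suppose that $Hx=A^T\lambda$, $\|x\|\le1$, and $\|x\|^2\le\lambda_i\le\lambda_{\max}$ for all $i$. Then the unreduced algorithm halves $(x,\lambda)$ at this and every later iteration.*

*Proof.* The pair $(\tilde x,\tilde\lambda)=(x,\lambda)/2$ solves (2.1). Hence $\bar\alpha=2$, $\alpha=1$ and $\phi^+\le\|x\|^2/4<\tilde\lambda_i$. The hypotheses persist. □

### 2.3. Rates of convergence

Two assumptions are needed for the upper bound. Both are among the hypotheses of [5, Theorem 2.3].

**Assumption 2.1.** The gradients of the constraints active at $x^*$ are linearly independent.

The optimal multiplier vector $\lambda^*$ is then unique.

**Assumption 2.2.** $\lambda_i^*<\lambda_{\max}$ for all $i$.

**Theorem 2.2.** *Let $H$ be positive definite and let Assumptions 2.1 and 2.2 hold. There are a neighborhood of $(x^*,\lambda^*)$ and a constant $C$ such that every run of Algorithm 1 started in that neighborhood satisfies*
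$$\|(x^k,\lambda^k)-(x^*,\lambda^*)\|\le C/k^2\qquad(k\ge1).$$

The proof has four steps. Let $R$ denote the current size of the error.

- The step lengths have a bounded sum while the error remains of order $R$ (Lemma A.2).
- A step can be shorter than order $R^{1/2}$ only if the multiplier error exceeds order $R^{3/2}$.
- Each Newton solve reduces the complementarity of the weakly active constraints. During short steps, raising negative multipliers to the floor restores only a small part of it (Lemma A.3).
- The multiplier error is therefore often of order $R^{3/2}$, and $O(R^{-1/2})$ iterations halve the error.

The exponent 2 cannot be increased.

**Theorem 2.3.** *For each $n\in\{11,15,19,\dots\}$ there is a positive definite integer matrix $H$ of order $n$ with the following property. Apply Algorithm 1, with any parameters, to*
$$\min\ \tfrac12x^THx\quad\text{s.t.}\quad x\ge0.\tag{2.2}$$
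*There is $\kappa>0$ such that, for every small $\rho>0$, some starting point with $\|(x^0,\lambda^0)\|\le2\rho$ gives*
$$\|x^k\|\ge\rho/2\qquad\text{for all }k\le\kappa\,\rho^{-\frac12+\frac1{2n-14}}.$$
*Hence, for every neighborhood of $(x^*,\lambda^*)=(0,0)$ and every large $k$, some starting point in the neighborhood gives $\|x^k-x^*\|\gtrsim k^{-2-2/(n-8)}$.*

Problem (2.2) satisfies every hypothesis of [5, Theorem 2.3] except strict complementarity.

The starting point in Theorem 2.3 depends on $k$. If Assumption 2.1 is dropped as well, constraint reduction can slow down an entire infinite run.

**Theorem 2.4.** *Consider problem (3.2) below, for which $n=3$, $m=6$ and $(x^*,\lambda^*)=(0,0)$. Its active gradients are independent at every feasible point except $x^*$. Fix any parameters with $\beta>0$. Every neighborhood of $(0,0)$ contains a nonempty open set of starting points from which*

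*(i) the adaptive algorithm satisfies $\|x^k\|\asymp k^{-2}$ for all large $k$, however ties are broken;*

*(ii) the unreduced algorithm satisfies $x^{k+1}=x^k/2$ for all $k\ge2$.*

In case (i) the dual residual is also of order $k^{-2}$. As $tol\to0$, the stopping test of [5] is therefore met after $\Theta(tol^{-1/2})$ iterations with reduction, and after $O(\log(1/tol))$ iterations without it.

## 3. The Examples

### 3.1. A cycle of multiplier estimates

Let $N\ge4$ be even and $n:=2N+3$. Define four sequences on $\mathbb Z_N$:

| phase $\tau$ | $0$ | $1$ | $2,\dots,N-2$ | $N-1$ |
|---|---|---|---|---|
| $p_{\rm I}(\tau)$ | $3$ | $-1$ | $0$ | $0$ |
| $v_{\rm I}(\tau)$ | $0$ | $0$ | $-1$ | $-1$ |
| $p_{\rm II}(\tau)$ | $-1$ | $0$ | $0$ | $0$ |
| $v_{\rm II}(\tau)$ | $0$ | $2$ | $-1$ | $-2$ |

For $k\in\mathbb Z_N$ we define vectors $p^k,v^k\in\mathbb R^n$ with three kinds of coordinates.

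- The *main coordinate* has index $0$, and $p_0^k=v_0^k=1$.
- There are $2N$ *cycling coordinates* $(T,j)$, with type $T\in\{\mathrm I,\mathrm{II}\}$ and $j\in\mathbb Z_N$. At time $k$, coordinate $(T,j)$ has phase $\tau=k-j$ and entries $p_T(\tau)$ and $v_T(\tau)$.
- There are two *blocking coordinates* $\pm$, with $p_\pm^k=\pm(-1)^k$ and $v_\pm^k=0$.

Let $P$ and $V$ be the $n\times N$ matrices with columns $p^k$ and $v^k$. We have
$$(p^k)^Tv^{k+\tau}=1+3v_{\rm I}(\tau)-v_{\rm I}(\tau+1)-v_{\rm II}(\tau).$$
By the table, this equals $1$ for $\tau=0$ and $0$ otherwise. Thus $P^TV=I$. Set

$$H:=PP^T+(I-VP^T)^T(I-VP^T).\tag{3.1}$$

This integer matrix is positive definite, because $P^Tx=0$ and $x=VP^Tx$ together force $x=0$. It also satisfies $Hv^k=p^k$ for all $k$.

In the slow runs, $(\tilde x^k,\tilde\lambda^k)$ is close to a positive multiple of $(v^k,p^k)$. The two blocking multipliers change sign at every iteration, so every step is short. The main coordinate, which carries the error, hardly moves.

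### 3.2. An alternating working set

With variables $x=(x_1,x_2,w)$, consider

$$\begin{aligned}\min\ \ &\tfrac12(x_1^2+x_2^2)+\tfrac12\big(w-\tfrac{15}2(x_1+x_2)\big)^2\\ \text{s.t.}\ \ &s_1=x_1\ge0,\qquad s_2=x_2\ge0,\\ &s_3=w-3x_1-11x_2\ge0,\qquad s_4=w-7x_1-9x_2\ge0,\\ &s_5=w-9x_1-7x_2\ge0,\qquad s_6=w-11x_1-3x_2\ge0.\end{aligned}\tag{3.2}$$

Call constraints 3 and 6 *outer*, and constraints 4 and 5 *inner*. If $x_2>2x_1$, the smallest of $s_3,\dots,s_6$ is $s_3$. If $x_1<x_2<2x_1$, it is $s_4$. The case $x_2<x_1$ is symmetric. At most two constraints are active at any feasible $x\ne0$, and any two rows are independent.

Near the solution the adaptive rule gives $q=3$. In the slow runs, $Q$ consists of 1, 2 and one other index. The larger of $x_1,x_2$ blocks the step and becomes the smaller, which changes $Q$ and reverses the signs of $\tilde\lambda_1$ and $\tilde\lambda_2$. The inner constraints keep $x_1/x_2$ away from 1, so the alternation survives perturbation of the starting point.

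## 4. Conclusions

For strictly convex problems, removing strict complementarity from the hypotheses of [5, Theorem 2.3] replaces the quadratic rate by a uniform $O(k^{-2})$ bound. The exponent is optimal over this class. When the active constraints at the solution are also dependent, adaptive reduction can produce the rate $k^{-2}$ from starting points where the unreduced method converges linearly.

Our slow starting points are far from the central path, and we make no claim about typical or floating-point behavior. We have not determined the optimal exponent for each fixed $n$, or treated singular $H$. We also leave open whether a single infinite run can converge sublinearly under Assumption 2.1.

## A. Proofs

### A.1. Proof of Theorem 2.3

Take $H$ from (3.1). Since $m=n$, every constraint belongs to $Q$, and $\tilde\lambda=H\tilde x$. Put $l:=N-2$, and for small $t>0$ let
$$\rho:=t^{4l},\qquad\delta:=t^{6l-1}.$$
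Write phase $0$ as phase $N$. The following table assigns nominal values at time $k$.

| coordinate | $x_i$ | $\lambda_i$ |
|---|---|---|
| main | $\rho$ | $\delta$ |
| cycling, phase $\tau\in\{2,\dots,N\}$ | $t^2\delta$ | $\rho^2t^{-2(\tau-2)}$ |
| cycling, type I, phase 1 | $t^2\delta$ | $\delta$ |
| cycling, type II, phase 1 | $t^2\delta$ | $\rho^2$ |
| blocking, $p_i^k=1$ | $t\rho^2$ | $\rho^2$ |
| blocking, $p_i^k=-1$ | $t\rho^2$ | $\delta$ |

Start at the nominal values for $k=0$. Then $\|(x^0,\lambda^0)\|\le2\rho$. We prove by induction that, for a small constant $\kappa$ and all $k\le\kappa t^{1-2l}$, the following hold.

(a) The values $x_0$, $\lambda_0$ and the cycling $x_i$ are within a factor 2 of nominal. The blocking $x_i$ are at most twice nominal.

(b) A cycling multiplier in phase $\tau\ge2$ is within a factor $10^{\tau-1}$ of nominal. The remaining multipliers are within a factor 10.

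*The Newton point.* Assume (a) and (b) at time $k$. Each coordinate $i\neq0$ falls into one of two classes.

- The blocking coordinates, those in phase $N$, and those of type I in phase 1 have $v_i^k=0$ and $x_i/\lambda_i\lesssim t$.
- All others have $p_i^k=0$ and $\lambda_i/x_i\lesssim t$.

The borderline cycling cases are phases $N-1$ and $N$. Their nominal multipliers are $t^{6l+2}$ and $t^{6l}$, while $x_i\asymp t^{6l+1}$.

Let $z:=\tilde x-\lambda_0v^k$, so that $Hz=\tilde\lambda-\lambda_0p^k$. For the first class, the second class and the main coordinate respectively, (2.1) gives
$$z_i=x_i-\frac{x_i}{\lambda_i}\tilde\lambda_i,\qquad(Hz)_i=\lambda_i-\frac{\lambda_i}{x_i}\tilde x_i,\qquad(Hz)_0=-\frac{\lambda_0}{x_0}\tilde x_0.$$
Each of these is $O(t(\delta+\|z\|))$. Hence $z^THz\lesssim t(\delta+\|z\|)\|z\|$, and so $z=O(t\delta)$. That is,

$$\tilde x=\lambda_0(v^k+O(t)),\qquad\tilde\lambda=\lambda_0(p^k+O(t)).\tag{A.1}$$

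*The multipliers.* Since $\delta=o(\rho)$, the new floor is $(1+o(1))x_0^2\in[\rho^2/5,5\rho^2]$. The cap is inactive for small $t$. By (A.1):

- In phases $2,\dots,N-1$ we have $v_i^k\in\{-1,-2\}$. The multiplier is multiplied by $r_i=1-\tilde x_i/x_i\in[t^{-2}/5,\,9t^{-2}]$.
- For type I in phase $N$, and for the blocking coordinate with $p_i^k=1$, the new multiplier is within a factor 10 of $\delta$.
- Every other coordinate $i\ne0$ has $\tilde\lambda_i<0$ and is reset to the floor. For type II in phase 1, this holds because $\tilde x_i>x_i$.

Thus (b) holds at time $k+1$ for all $i\ne0$.

*The slow variables.* The blocking coordinate with $p_i^k=1$ has $r_i\asymp\delta/\rho^2$. Therefore $\alpha\lesssim t^{2l+1}$, and that coordinate decreases. Every other coordinate has $|r_i|\lesssim t^{-2}$, so its relative change is $O(t^{2l-1})$. Also $\lambda_0^+/\lambda_0=1-\tilde x_0/x_0=1+O(t^{2l-1})$. Summing these relative changes shows that (a) persists for $\kappa t^{1-2l}$ iterations if $\kappa$ is small.

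It follows that $\|x^k\|\ge\rho/2$ for $k\le\kappa\rho^{-1/2+1/(4l)}$, and $4l=2n-14$. For the last assertion, choose $t$ so that $k=\kappa t^{1-2l}$. Then $\rho\asymp k^{-4l/(2l-1)}=k^{-2-2/(n-8)}$. □

### A.2. Proof of Theorem 2.4

For small $t>0$, start at, or sufficiently near,
$$x^0=(t^{14},\,3t^{14},\,t^2),\qquad\lambda^0=(2t^3,\,t^4,\,t^3,\,4t^3,\,4t^3,\,t^3).$$
Below, $o(1)$ tends to zero with $t$, uniformly in $k$. Put $\delta:=\lambda_3$ and $\psi:=w^3/\delta^2$. The following conditions hold initially with room to spare.

(a) $0<w\le2t^2$ and $\max\{x_1,x_2\}\le w^6$.

(b) $\lambda_4/4$, $\lambda_5/4$ and $\lambda_6$ are within 1% of $\delta$.

(c) $1/2\le\psi\le20$. In particular, $\delta\asymp w^{3/2}$.

(d) $x_1\ne x_2$. The multiplier of the larger is within 1% of $w^2$, and that of the smaller is at least $\delta$.

*The Newton point.* Assume (a)–(c) and $\lambda_1,\lambda_2\gtrsim w^2$. Let $Q=\{1,2\}\cup Q'$ with $\emptyset\ne Q'\subseteq\{3,\dots,6\}$. For $i\ge3$ write $s_i=w-g_{i1}x_1-g_{i2}x_2$, and put $d:=\sum_{i\in Q'}\tilde\lambda_i$. By (2.1),

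$$\tilde w-\tfrac{15}2(\tilde x_1+\tilde x_2)=d,\qquad\tilde\lambda_j=\tilde x_j+\sum_{i\in Q'}\big(g_{ij}-\tfrac{15}2\big)\tilde\lambda_i\quad(j=1,2).\tag{A.2}$$

Let $D:=\max_{i\in Q'}|\tilde\lambda_i|$. From $\tilde x_j=x_j-(x_j/\lambda_j)\tilde\lambda_j$ we get $\tilde x_j=O(w^6+w^4D)$ for $j=1,2$. Hence $\tilde s_i=d+O(w^6+w^4D)$ for $i\ge3$. For these indices $\tilde\lambda_i=\lambda_i-(\lambda_i/s_i)\tilde s_i$ and $\lambda_i/s_i\asymp w^{1/2}$, so $D\asymp\delta$. We conclude that

$$\tilde x_1,\tilde x_2=O(w^4\delta),\qquad d\asymp\delta,\qquad r_i=1-d/w+O(w^4)\quad(i\ge3).\tag{A.3}$$

Consequently $\|\Delta x\|=(1+o(1))w$ and $\phi^+=(1+o(1))w^2$.

*Proof of (i).* We show that (a)–(d) persist. They make $\mu$ small, so $q=3$. Suppose $x_1<x_2$; the other case is the same with the indices reflected. Then $Q'=\{3\}$ or $Q'=\{4\}$, and (A.2) gives, respectively,
$$(\tilde\lambda_1,\tilde\lambda_2)=d\big((-\tfrac92,\tfrac72)+o(1)\big)\quad\text{or}\quad d\big((-\tfrac12,\tfrac32)+o(1)\big).$$
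Put $\gamma:=7/2$ if the selected constraint is outer, and $\gamma:=6$ if it is inner. By (b) and (d), $r_2$ is within 2.5% of $\gamma\delta/w^2\asymp w^{-1/2}$. All other $|r_i|$ are bounded. Thus $\bar\alpha=1/r_2$ and $\alpha=\bar\alpha-\|\Delta x\|\asymp w^{1/2}$. It follows that

$$x_1^+=(1+o(1))x_1,\qquad x_2^+=\sigma x_2,\qquad w-w^+\asymp w^{3/2},\tag{A.4}$$

where $\sigma:=r_2\|\Delta x\|$ is within 3% of $\gamma\delta/w\asymp w^{1/2}$. Moreover $\lambda_1^+=\phi^+$ and $\lambda_2^+=\tilde\lambda_2\ge\delta^+$. So (d) persists provided that the order of $x_1$ and $x_2$ reverses.

Let $\theta_k:=x_2^k/x_1^k$ for even $k$, and $\theta_k:=x_1^k/x_2^k$ for odd $k$. We need $\theta_k>1$ for all $k$. We have $\theta_0\approx3$, and (A.4) gives $\theta_{k+1}=(1+o(1))/(\sigma_k\theta_k)$. In particular $\theta_1>1$. Suppose (a)–(d) hold through iteration $k+1$. Since $\delta/w$ changes by a factor $1+o(1)$ per step,
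$$\theta_{k+2}=(1+o(1))\frac{\sigma_k}{\sigma_{k+1}}\theta_k\ \ge\ 0.93\,\frac{\gamma_k}{\gamma_{k+1}}\,\theta_k.$$

- If $\theta_k\ge2$, this is at least $0.93\cdot\frac7{12}\cdot2>1$.
- If $1<\theta_k<2$, step $k$ is inner. Then $\theta_{k+1}\gtrsim w^{-1/2}$, so step $k+1$ is outer. Hence $\theta_{k+2}\ge0.93\cdot\frac{12}7\,\theta_k>1$.

This proves (d).

For (a), the ratio $\max\{x_1,x_2\}/w^6$ is initially $o(1)$. By (A.4), it grows by at most a factor $1+o(1)$ in one step and decreases over any two consecutive steps.

For (b), each step changes the ratios among $\lambda_3,\dots,\lambda_6$ by a factor $1+O(w^4)$, by (A.3). By (A.4), $\sum_kw_k^4\lesssim w_0^{5/2}=o(1)$.

For (c),
$$\log\frac{\psi^+}{\psi}=(2+o(1))\frac dw-(3+o(1))\alpha=\frac\delta w\,(c_1-c_2\psi),$$
with $c_1\in[1.9,8.1]$ and $c_2\in[0.48,0.9]$. Thus $\psi$ changes by $o(1)$, increases when $\psi\le2$, and decreases when $\psi\ge18$. This proves (c).

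The induction is complete. By (A.4), $w_{k+1}^{-1/2}-w_k^{-1/2}\asymp1$, so $\|x^k\|\asymp w_k\asymp(k+1/t)^{-2}$. Since $\lambda^k=O(w_k^{3/2})$, the dual residual is also of order $w_k$.

*Proof of (ii).* Now $Q'=\{3,4,5,6\}$. By (A.2) and (A.3),

$$\tilde\lambda_1=\tfrac12(-9\tilde\lambda_3-\tilde\lambda_4+3\tilde\lambda_5+7\tilde\lambda_6)+O(w^4\delta),\tag{A.5}$$

and symmetrically for $\tilde\lambda_2$. By (b), both are positive and of order $\delta$.

At iteration 0 we have $r_2\asymp1/t$, so $\alpha=O(t)$. Both $x_1$ and $x_2$ decrease, (a)–(c) persist, and $\lambda^1=\tilde\lambda^0$.

At iteration 1, compare (A.5) with the same identity at iteration 0, and use (A.3). This gives $r_i=1-d/w+O(w^4)$ for all six indices. Since $d/w\asymp t$ and $\|\Delta x\|\asymp t^2$, we get $\alpha=1$. Hence $(x^2,\lambda^2)=(\tilde x^1,\tilde\lambda^1)$. This pair satisfies $Hx^2=A^T\lambda^2$, and $\|x^2\|$ and all six multipliers are of order $t^3$. Lemma 2.1 applies. □

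### A.3. Proof of Theorem 2.2

Let $\mathcal B:=\{i:\lambda_i^*>0\}$. Let $\mathcal W$ consist of the other constraints active at $x^*$, and $\mathcal N$ of the inactive ones. Put
$$\rho:=\|x-x^*\|_H,\qquad u:=\|\tilde x-x^*\|_H,\qquad e:=\|\lambda-\lambda^*\|.$$
For small $\rho$, Assumption 2.1 gives $\mathcal B\cup\mathcal W\subseteq Q$. By (2.1),

$$H(\tilde x-x^*)=\sum_{i\in Q}(\tilde\lambda_i-\lambda_i^*)a_i.\tag{A.6}$$

We use two consequences of $\tilde\lambda_i\tilde s_i=\lambda_is_ir_i(1-r_i)$:

$$\tilde\lambda_i\tilde s_i\le\lambda_i\tilde s_i;\qquad\tilde\lambda_i\tilde s_i>0\ \Longrightarrow\ 0<\tilde\lambda_i<\lambda_i\text{ and }0<\tilde s_i<s_i.\tag{A.7}$$

**Lemma A.1.** *If $\rho$ and $e$ are small, then*
$$u\lesssim\min\{\rho,e\},\quad\|\tilde\lambda-\lambda^*\|\lesssim u+\rho e,\quad\phi^+\lesssim\rho^2,\quad e^+\lesssim u+\rho e+\rho^2,$$
*and*

$$u^2\le\sum_{i\in\mathcal W}\tilde\lambda_i\tilde s_i+O(\rho eu).\tag{A.8}$$

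*Proof.* For $i\in\mathcal N$, $|\tilde\lambda_i|\lesssim e\|\Delta x\|\lesssim e(\rho+u)$. Then (A.6) and Assumption 2.1 give the bound on $\tilde\lambda-\lambda^*$. For $i\in\mathcal B\cup\mathcal W$ we have $|\tilde s_i|\lesssim u$. For $i\in\mathcal B$ we also have $|\tilde s_i|=s_i|\lambda_i-\tilde\lambda_i|/\lambda_i\lesssim\rho(e+u)$. Multiplying (A.6) by $\tilde x-x^*$ yields
$$u^2=\sum_{i\in\mathcal W}\tilde\lambda_i\tilde s_i+O\big(\rho eu+(\rho+e)u^2\big).$$
By (A.7), the sum is bounded above both by $O(eu)$ and by $O(\rho(u+\rho e))$. Hence $u\lesssim e$ and $u\lesssim\rho$, and (A.8) follows. The remaining bounds follow from Step 3 and Assumption 2.2. □

**Lemma A.2.** *There is a constant $K_0$ such that $\Psi:=\rho+K_0\sum_{i\in\mathcal B}s_i$ satisfies, for small $\rho>0$ and $e$,*
$$\Psi^+\le\Psi-\frac{\alpha\|\Delta x\|_H^2}{2\rho}.$$
*Moreover, $\rho^2\lesssim(\rho+e)\|\Delta x\|$.*

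*Proof.* By (A.6),
$$(x-x^*)^TH\Delta x=-\|\Delta x\|_H^2+\sum_{i\in Q}(\tilde\lambda_i-\lambda_i^*)a_i^T\Delta x.$$
For $i\notin\mathcal B$ the summand is $-\lambda_is_ir_i^2\le0$. For $i\in\mathcal B$ we have $r_i\in[1/2,2]$, and the summand is $O(\rho s_i)$. Since $\alpha\le1$ and $\rho^+-\rho\le((\rho^+)^2-\rho^2)/(2\rho)$,
$$\rho^+\le\rho-\frac{\alpha\|\Delta x\|_H^2}{2\rho}+O\Big(\alpha\sum_{i\in\mathcal B}s_i\Big).$$
For $i\in\mathcal B$, $s_i^+\le(1-\alpha/2)s_i$. A large $K_0$ therefore gives the first claim.

For the second, write
$$\rho^2=-(x-x^*)^TH\Delta x+\sum_{i\in Q}(\tilde\lambda_i-\lambda_i^*)a_i^T(x-x^*).$$
For $i\in\mathcal W$ the summand is $-\lambda_ia_i^T\Delta x$. For $i\in\mathcal B$ it is $O(\rho s_i)$, and $s_i\le2|a_i^T\Delta x|$. For $i\in\mathcal N$ it is $O(\rho e\|\Delta x\|)$. □

Thus $\Psi\asymp\rho$ never increases, and $e^+\lesssim\rho$. A run started close enough to $(x^*,\lambda^*)$ stays where both lemmas apply.

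An *epoch* consists of the iterations with $R/2<\Psi_k\le R$, where $R=2^{-j}\Psi_0$ for some $j\ge0$. Discard its first two iterations and call the rest *retained*. For retained iterations the two lemmas give
$$e_k\lesssim R,\qquad\|\Delta x^k\|\asymp R,\qquad\phi^k\asymp R^2.$$
Put $E_k:=e_k+R^{3/2}$. Then $r_i\lesssim E_k/R^2$ for $i\in\mathcal W$, and $r_i\le2$ otherwise. Together with Lemma A.2, this gives

$$\alpha_k\gtrsim R^2/E_k,\qquad\sum_{k\text{ retained}}\alpha_k\lesssim1.\tag{A.9}$$

Define
$$G_k:=\sum_{i\in\mathcal W}\lambda_i^ks_i^k,\qquad J_k:=\sum_{i\in\mathcal W:\ \tilde\lambda_i^k<0}|\tilde\lambda_i^k|s_i^k.$$
A term of $J_k$ equals $\lambda_i(\tilde s_i-s_i)$, and both $|\tilde\lambda_i|$ and $|\tilde s_i|$ are $O(E_k)$. So each term satisfies

$$|\tilde\lambda_i|s_i\lesssim E_k\min\{s_i,\lambda_i\}.\tag{A.10}$$

Slacks with $\tilde\lambda_i>0$ decrease, and the floor contributes $O(R^3)$ to $G_{k+1}$. Hence
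$$G_{k+1}\le\sum_{i\in\mathcal W}\tilde\lambda_is_i+J_k+O(R^3)=G_k-\sum_{i\in\mathcal W}\lambda_i\tilde s_i+J_k+O(R^3).$$
Now use (A.7), (A.8) and $E_{k+1}\lesssim u_k+R^{3/2}$. For some constant $c_0>0$,

$$G_{k+1}\le G_k-c_0E_{k+1}^2+J_k+O(R^3).\tag{A.11}$$

The next lemma controls $J_k$. It is essential that $C_1$ does not depend on $L$.

**Lemma A.3.** *There is a constant $C_1$ with the following property. For every integer $L\ge1$ there are $a_L,R_L>0$ such that, if $R\le R_L$ and a window of at most $L+1$ consecutive retained iterations, starting at $k_0$, has all $\alpha_k\le a_L$, then over that window*
$$\max_kE_k\le C_1E_{k_0},\qquad\sum_kJ_k\le C_1E_{k_0}^2.$$

*Proof.* Implied constants in this proof are independent of $L$. Let $U:=\max_kE_k$ and $\theta:=\theta_0/L$, where $\theta_0$ is a small constant chosen at the end. Put
$$F:=\{i\in\mathcal W:s_i^{k_0}\ge\theta U\}.$$
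For $i\in\mathcal W$ we have $|s_i^+-s_i|\lesssim a_L(U+s_i)$. Choose $a_L$ so small that, throughout the window, $s_i/s_i^{k_0}\in[1-\theta,1+\theta]$ on $F$ and $s_i\le2\theta U$ on $\mathcal W\setminus F$. Then $|r_i|\lesssim1/\theta$ on $F$.

Call an iteration *exceptional* if, for some $i\in F$, it is the first in the window with $\tilde\lambda_i<0$. There are at most $n$ such iterations. Afterwards $\lambda_i$ restarts from the floor, so $\lambda_i$ and $|\tilde\lambda_i|$ stay below $(O(1)/\theta)^{L+1}R^2$ for the rest of the window. Since $U\ge R^{3/2}$, we can choose $R_L$ so that this bound, the floor and $R^2$ are all at most $\theta U$.

By (A.10), $J_k\lesssim U^2$ at exceptional iterations and $J_k\lesssim\theta U^2$ at the others. Thus $\sum_kJ_k\lesssim U^2$. It remains to prove $U\lesssim E_{k_0}$.

Number the elements of $F$ as $1,\dots,|F|$, in order of nonincreasing $s_i^{k_0}$, and define
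$$\pi_i(z):=\sum_{j=i}^{|F|}z_j\,\frac{s_j^{k_0}}{s_i^{k_0}}.$$
Then $\lambda_i\le\pi_i(\lambda)$ and $|\pi_i(z)|\lesssim\|z_F\|$. Let $\pi_i'$ be the same expression with the current slacks. At $\lambda$ and at $\tilde\lambda$, it differs from $\pi_i$ by $O(\theta U)$.

By (A.7), $\tilde\lambda_j\tilde s_j\lesssim u\lambda_j$ on $F$, and $\tilde\lambda_j\tilde s_j\lesssim u\theta U$ on $\mathcal W\setminus F$. Using (A.7) and (A.8),
$$s_i\big(\pi_i'(\tilde\lambda)-\pi_i'(\lambda)\big)=-\sum_{j=i}^{|F|}\lambda_j\tilde s_j\le-u^2+O\Big(u\big(\max_{j<i}\lambda_j+\theta U\big)\Big),$$
where an empty maximum is zero. So either $\pi_i(\tilde\lambda)\le\pi_i(\lambda)+O(\theta U)$, or $u\lesssim\max_{j<i}\lambda_j+\theta U$. In the second case, $\|\tilde\lambda_F\|\lesssim u+R^2$ gives
$$\pi_i(\tilde\lambda)\le K\max_{j<i}\pi_j(\lambda)+O(\theta U)$$
for a constant $K\ge1$.

Set $\Phi_k:=\max_iK^{-i}\pi_i(\lambda^k)$, so that $\Phi_k\asymp\|\lambda_F^k\|\le E_k$. At a nonexceptional iteration, $\lambda_i^+\le\tilde\lambda_i+2\theta U$ on $F$. Both cases therefore give
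$$\Phi_{k+1}\le\Phi_k+O(\theta U).$$
At every iteration, (A.8) gives $u_k\lesssim\Phi_k+\theta U$, and hence
$$\Phi_{k+1}\lesssim E_{k+1}\lesssim\Phi_k+\theta U+R^{3/2}.$$
Use the second bound at the at most $n$ exceptional iterations and the first at all others. This yields $\Phi_k\lesssim E_{k_0}+L\theta U$ throughout the window, and so $U\lesssim E_{k_0}+\theta_0U$. A small $\theta_0$ completes the proof. □

*Completion of the proof.* Fix $L$ with $c_0L/C_1^2\ge C_1+1$, and shrink the neighborhood so that $\Psi_0\le R_L$. From now on $L$ and $a_L$ are constants. Let $h:=4\lceil R^{-1/2}\rceil$. We claim that any $hL+1$ consecutive retained iterations satisfy $\sum\alpha_k\gtrsim1$.

This is clear if one of them has $\alpha_k>a_L$. Otherwise, denote every $L$th iteration by $k_1,\dots,k_{h+1}$, and put
$$\varepsilon_j:=E_{k_j},\qquad Z_j:=G_{k_j}+C_1\varepsilon_j^2.$$
Lemma A.3 gives $E_k\ge\varepsilon_{j+1}/C_1$ for $k_j\le k\le k_{j+1}$. It also bounds the sum of $J_k$ over this range by $C_1\varepsilon_j^2$. Summing (A.11) over $k_j\le k<k_{j+1}$, we obtain

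$$Z_{j+1}\le Z_j-\varepsilon_{j+1}^2+O(R^3).\tag{A.12}$$

We have $Z_j\lesssim R\varepsilon_j\lesssim R^2$, and $R^3\lesssim R^2/(j+1)^2$ for $j\le h$. So there are constants $c_2,C_2>0$ with
$$Z_{j+1}+c_2\frac{Z_{j+1}^2}{R^2}\le Z_j+C_2\frac{R^2}{(j+1)^2}.$$
By induction, $Z_j\le C_3R^2/j$ for any $C_3$ such that $Z_1\le C_3R^2$ and $c_2C_3^2\ge2C_3+C_2$.

Summing (A.12) over the second half of the range now gives
$$\sum_{j=h/2+1}^{h}\varepsilon_j^2\lesssim\frac{R^2}h+hR^3\lesssim hR^3.$$
Hence at least $h/4$ of these indices have $\varepsilon_j\lesssim R^{3/2}$. By (A.9), each of them has $\alpha_{k_j}\gtrsim R^{1/2}$. This proves the claim.

The claim and (A.9) show that an epoch contains $O(R^{-1/2})$ iterations. Summing over the epochs up to the one containing iteration $k$ gives $k+1\lesssim\Psi_k^{-1/2}$. Therefore $\rho_k\lesssim(k+1)^{-2}$, and $e_k\lesssim\rho_{k-1}\lesssim k^{-2}$ for $k\ge1$. □

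## References

[1] P.-A. Absil and A. L. Tits. Newton-KKT interior-point methods for indefinite quadratic programming. *Comput. Optim. Appl.*, 36:5–41, 2007.

[2] I. Ben Gharbia and J. Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.*, 134:349–364, 2012.

[3] F. E. Curtis, Z. Han, and D. P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Comput. Optim. Appl.*, 60:311–341, 2015.

[4] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[5] J. H. Jung, D. P. O'Leary, and A. L. Tits. Adaptive constraint reduction for convex quadratic programming. *Comput. Optim. Appl.*, 51:125–157, 2012.

[6] M. P. Laiu and A. L. Tits. A constraint-reduced MPC algorithm for convex quadratic programming, with a modified active set identification scheme. *Comput. Optim. Appl.*, 72, 2019. arXiv:1810.09243.

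[7] S. Mizuno. A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Math. Oper. Res.*, 21:382–400, 1996.

[8] R. D. C. Monteiro, I. Adler, and M. G. C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.*, 15:191–214, 1990.

[9] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.*, 3:131–155, 1994.

[10] S. Park and D. P. O'Leary. A polynomial time constraint-reduced algorithm for semidefinite optimization problems. *J. Optim. Theory Appl.*, 166:558–571, 2015.

[11] A. L. Tits, P.-A. Absil, and W. P. Woessner. Constraint reduction for linear programs with many inequality constraints. *SIAM J. Optim.*, 17:119–146, 2006.

[12] A. L. Tits and J. L. Zhou. A simple, quadratically convergent interior point algorithm for linear programming and convex quadratic programming. In *Large Scale Optimization: State of the Art*, pages 411–427. Kluwer, 1994.

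[13] P. Wolfe. On the convergence of gradient methods under constraint. *IBM J. Res. Develop.*, 16:407–411, 1972.
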